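# The Sharp Exponential Error Growth of a Data Driven Feedback Control Algorithm for Finite-Memory Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PF-SGD algorithm controls a partially observed system by solving an open-loop problem at each time step, using $S$ particles and $K$ stochastic gradient iterations. Under strong convexity it is known to converge for a fixed number $N$ of steps. We study how $S$ and $K$ must grow with $N$ when the step size is fixed. We consider linear plants that forget their inputs after $\ell$ steps, observations of an uncontrolled noise component, controls in a box, and smooth costs whose Hessian in the controls lies between $\lambda$ and $L$. Put $\tau=(L-\lambda)/(2\sqrt{L\lambda})$. If $\ell\tau^2<1$, the error has Monte Carlo order uniformly in time. If $(\ell-1)\tau^2>1$, there is a time-homogeneous problem on which both $S$ and $K$ must be exponential in $N$, although the limit of the algorithm is exactly optimal. Over all $\ell$, the supremum of the exponential bases is the Kantorovich constant $(L+\lambda)^2/(4L\lambda)$. A second example has a convex running cost and large $L/\lambda$. There the limit is again optimal, but for all large $S$ and $K$ the algorithm loses almost all the benefit of the data over long horizons.

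## 1 Introduction

In this paper, we ask how far the convergence theorem of Liang, Sun, Archibald and Bao [1] can be improved over long horizons.

That theorem concerns the PF-SGD algorithm of [2]. At each time, a particle filter (PF) estimates the state, stochastic gradient descent (SGD) computes a plan for the remaining time, and the first action of the plan is applied. Under strong convexity, [1] shows that the computed state distribution converges to the one obtained with exact filtering and optimization. The bound multiplies one amplification factor per time step and gives no explicit rate.

There are good reasons to hope that this product can be removed. Particle filters for mixing models converge uniformly in time [3]. Predictive control of linear systems with well-conditioned costs is stable under perturbations when the planner has exact forecasts [4], and it is exponentially stable for quadratic costs when the planner optimizes over a scenario tree [5]. However, a PF-SGD plan ignores the controller's future reactions to data. Its limit is open-loop feedback control [6, Section 6.2], to which these results do not apply.

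The closest quantitative work is by Du et al. [7]. They bound the number of particles needed to implement a given Lipschitz policy in a linear system, and their amplification factor can be exponential unless the loop is assumed stable. Their lower bound concerns a different quantity, the likelihood of the observations, for a filter without resampling. Particle approximations of the optimal value on a fixed horizon are studied in [8]. Fragile or unstable optimization-based feedback is known to arise from state constraints in nonlinear systems [9] and from heavy discounting [10]. Our problems have neither feature.

We work with a fixed time step, linear plants of memory $\ell$, observations of an uncontrolled noise component, and the assumptions of Section 3.1. With $\tau$ as in the abstract, we prove three results.

1. The mean square error is $O(1/S+1/K)$ uniformly in time if $\ell\tau^2<1$. For every $\ell$, it grows with an exponential base below $1+\tau^2$ (Theorem 3.4).
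2. If $(\ell-1)\tau^2>1$, exponential growth occurs, with a base approaching $1+\tau^2$ as $\ell\to\infty$. The limit control in this example is optimal, yet the long-run excess cost per step is bounded below independently of $S$ and $K$ (Theorem 4.1).
3. If $L/\lambda$ may be large, the algorithm can retain an arbitrarily small fraction of the value of the data while its limit retains all of it. This happens for all large $S,K$ once $N\ge C\log\min(S,K)$ (Theorem 4.2).

Thus exponentially many samples can be necessary at every condition number above one, even when the filter forgets exactly in finitely many steps.

Section 2 describes the problem and the algorithm. Section 3 proves the upper bound and a criterion for instability. Section 4 constructs the two examples.

## 2 The data driven feedback control algorithm

### 2.1 Problem setting

The state is $X_n=(x_n,z_n)$, where

$$x_{n+1}=Ax_n+Bu_n+\sigma W_n,\qquad x_0=0,\qquad A^\ell=0 .$$

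Here $\ell\ge1$, $\sigma>0$, and all $W_n,z_n$ are independent standard Gaussian vectors. This is the Euler scheme, with unit step, of an equation with linear drift and constant elliptic diffusion. At each time $n\ge1$ we observe $y_n$, which has likelihood $g(y_n\mid z_n)$.

An admissible control $u_n\in\mathbb U=[-2,2]^m$ depends on $y_1,\dots,y_n$ and on random numbers independent of the system. Its cost is

$$J(u)=\mathbb E\Big[\sum_{n=0}^{N-1}f(x_n,z_n,u_n)+h(x_N)\Big].$$

Let $J^*$ be the optimal cost and $J^{\rm ol}$ the least cost of a deterministic control. We call $J^{\rm ol}-J^*$ the *value of the data*.

### 2.2 The algorithm and its limit

**Algorithm (PF-SGD).** Draw $S$ independent particles from the law of $X_0$. For $n=0,\dots,N-1$:

1. Start from a plan $V^0\in\mathbb U^{N-n}$, either zero or the remainder of the previous plan.
2. For $k=0,\dots,K-1$, choose a particle uniformly and simulate a fresh path from it under $V^k$. Let $G_k$ be the gradient of the cost of this path with respect to the plan, as given by the sample-wise adjoint equation. Set
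$$V^{k+1}=\Pi(V^k-\gamma_kG_k),\qquad \gamma_k=\frac{4}{\lambda(k+1)},$$
where $\Pi$ is the projection onto the box.
3. Apply the first entry $\hat u_n$ of $V^K$.
4. Propagate the particles with $\hat u_n$, weight them by $g(y_{n+1}\mid\cdot)$, and resample multinomially.

We write $\mu_n^S$ for the empirical measure of the particles at time $n$.

For a fixed sequence $U\in\mathbb U^N$, let $J_n(U)$ be the conditional expectation of its total cost given $y_1,\dots,y_n$. Fix the first $n$ entries of $U$ and minimize $J_n$ over the others. We call the minimizer the *exact plan* and denote its first entry by $\Theta_n(u_{<n})$. This entry depends on past controls only through the last $\ell$ of them. The *limit control* is defined by

$$\bar u_n=\Theta_n(\bar u_{<n}),$$

and $\mu_n$ is the exact filter under $\bar u$. These are the true control and the true distribution of [1].

## 3 Long-horizon convergence analysis

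### 3.1 Notations and assumptions

**Notations**

1. We put $\varepsilon=\min(S,K)^{-1/2}$. Positive constants $c,C$ may depend on the model, but not on $n,N,S,K$ or the observations. In a bound of the form $C\sigma$, the constant is also independent of $\sigma$.
2. Except when computing costs, we fix an arbitrary observation record, as in [1]. Probabilities and the norms $\|\cdot\|_p$ then refer to the randomness of the algorithm, and
$$d(\mu,\nu)=\sup_{\|\varphi\|_\infty\le1}\|\mu\varphi-\nu\varphi\|_2 .$$
3. We write $x_n=\xi_n+\sum_{k=1}^{\ell}A^{k-1}Bu_{n-k}$, with $u_j=0$ for $j<0$. Subtracting the control terms turns $\mu_n^S$ and $\mu_n$ into measures $\nu_n^S$ and $\nu_n$ for $(\xi_n,z_n)$. These do not depend on the controls.
4. The *local error* is $e_n=\hat u_n-\Theta_n(\hat u_{<n})$.
5. We put $\tau=(L-\lambda)/(2\sqrt{L\lambda})$ and define $R_\ell>0$ by
$$\tau^2\sum_{k=1}^{\ell}R_\ell^{-k}=1 .$$
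Thus $R_\ell<1$ exactly when $\ell\tau^2<1$, and
$$R_\ell\uparrow R_\infty:=1+\tau^2=\frac{(L+\lambda)^2}{4L\lambda}.$$

**Assumptions**

- **(A1)** There are $0<\lambda<L$ with $\lambda I\preceq\nabla^2J_n\preceq LI$ on $\mathbb U^N$, for all $n$, $N$ and observations.
- **(A2)** The functions $f,h$ are $C^2$ in $(x,u)$, with bounded first and second derivatives for $u\in\mathbb U$, and $f(0,\cdot,0)$ is bounded.
- **(A3)** We have $\kappa\le g\le\kappa^{-1}$ for some $\kappa\in(0,1)$.

**Remark.** Both examples below also satisfy the assumption of [1] that the cost is strongly convex from every initial state. They depart from the setting of [1] in three ways.

- The drift is linear rather than bounded.
- The controls are projected onto a box. Some such restriction is needed, since a bounded gradient cannot be strongly monotone on the whole space.
- The observations are binary, so that (A3), which is Assumption 7 of [1], holds for every record.

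### 3.2 The convergence theorem

We first bound the filtering error by the telescoping argument of [3].

**Lemma 3.1.** *For $p\ge2$ and bounded $\varphi$, we have $\|\nu_n^S\varphi-\nu_n\varphi\|_p\le C_p\|\varphi\|_\infty S^{-1/2}$.*

*Proof.* Let $Q_n$ be the Markov kernel that sends $(\xi,z)$ to $A\xi+\sigma W$ together with an independent draw from the posterior of $z_n$. The predicted law is a product and $g$ involves only $z$, so an exact prediction and update maps any $\nu$ to $\nu Q_n$.

Apply the Marcinkiewicz–Zygmund inequality to the predicted averages of $g\varphi$ and $g$, and then to the resampling. By (A3),

$$\|\nu_n^S\varphi-\nu_{n-1}^SQ_n\varphi\|_p\le C_p\|\varphi\|_\infty S^{-1/2}.\tag{1}$$

This also holds conditionally on the run through the choice of $\hat u_{n-1}$. Since $A^\ell=0$, a product of $\ell$ consecutive kernels does not depend on its starting point. Telescoping therefore leaves at most $\ell$ terms of the form (1) and, if $n<\ell$, the initial sampling error. ∎

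The next estimate must allow for past controls that depend on the particles, and for plans whose dimension grows with $N$. We combine the usual SGD recursion [11] with exponential weights of Combes–Thomas type [12].

**Lemma 3.2.** *We have $\mathbb E|e_n|^2\le C\varepsilon^2$. This holds whatever controls were applied before time $n$, and also if the means of the $z_j$ are changed.*

*Proof.* **Step 1.** Condition on the particles and the past controls. Let $F(V)=J_n(\hat u_{<n},V)$, with minimizer $V^*$. The conditional mean of $G_k$ is $\nabla F(V^k)$ plus a bias.

Only stages $n,\dots,n+\ell-1$ depend on the chosen particle. Hence the bias has at most $\ell m$ nonzero entries. Each has the form $(\nu_n^S-\nu_n)\varphi_w$, where $w$ lists the controls with indices in $[n-\ell,n+\ell-1]$. Both $\varphi_w$ and $\nabla_w\varphi_w$ are uniformly bounded.

For $p>2\ell m$, Morrey's inequality bounds the supremum over the box of values of $w$ by the $W^{1,p}$ norm. By Lemma 3.1 and Fubini's theorem, the supremum $\beta$ of the norm of the bias satisfies $\mathbb E\beta^2\le C/S$.

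**Step 2.** Let $\Lambda$ multiply the block at time $j$ by $e^{-\omega(j-n)}$. Every Hessian $H$ of $F$ has block bandwidth $\ell$, so for a small fixed $\omega>0$,

$$\|\Lambda H\Lambda^{-1}-H\|\le2\ell L(e^{\omega\ell}-1)\le\lambda/2 .$$

The optimality conditions on a box hold coordinate by coordinate. It follows that

$$\langle\Lambda\nabla F(V),\Lambda(V-V^*)\rangle\ge\tfrac\lambda2|\Lambda(V-V^*)|^2 .$$

The projection is nonexpansive in this weighted norm. The weighted diameter of the box and $|\Lambda G_k|$ are bounded independently of $N$. Thus the conditional mean $\mathcal E_k$ of $|\Lambda(V^k-V^*)|^2$ satisfies

$$\mathcal E_{k+1}\le(1-\lambda\gamma_k)\mathcal E_k+2\gamma_k\beta\sqrt{\mathcal E_k}+C\gamma_k^2
\le\Big(1-\frac2{k+1}\Big)\mathcal E_k+\frac{8\beta^2}{\lambda^2(k+1)}+\frac{C}{(k+1)^2}.$$

Induction from $k=1$ gives $\mathcal E_K\le4\beta^2/\lambda^2+C/K$. The first block has weight one, which proves the claim. Neither this proof nor that of Lemma 3.1 uses the means of the $z_j$. ∎

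The response of the plan to past errors is governed by a constrained form of the Kantorovich–Wielandt inequality [13, Section 7.4].

**Lemma 3.3.** *For any two sequences of past controls,*

$$|\Theta_n(u_{<n})-\Theta_n(u'_{<n})|^2\le\tau^2\sum_{k=1}^{\ell}|u_{n-k}-u'_{n-k}|^2 .$$

*Proof.* We may assume that the older controls agree. Complete both pasts by their exact plans, and let $\Delta=(\Delta_{\rm p},\Delta_{\rm f})$ be the difference, split into past and future. The difference of the gradients of $J_n$ is $H\Delta$, where $H$ is an averaged Hessian.

Optimality of the two plans gives $\langle(H\Delta)_{\rm f},\Delta_{\rm f}\rangle\le0$. Since $(H-\lambda)(L-H)\succeq0$,

$$2\sqrt{L\lambda}\,|H\Delta||\Delta|\le|H\Delta|^2+L\lambda|\Delta|^2\le(L+\lambda)\langle H\Delta,\Delta\rangle\le(L+\lambda)|H\Delta||\Delta_{\rm p}| .$$

Hence $|\Delta|^2\le(1+\tau^2)|\Delta_{\rm p}|^2$, that is, $|\Delta_{\rm f}|\le\tau|\Delta_{\rm p}|$. ∎

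**Theorem 3.4.** *For the model of Section 2 under (A1)–(A3), and for $1\le n\le N$,*

$$\|\hat u_{n-1}-\bar u_{n-1}\|_2+d(\mu_n^S,\mu_n)\le C\varepsilon\sum_{j=0}^{n}R_\ell^{j/2}.\tag{2}$$

*The right side is $O(\varepsilon)$ if $\ell\tau^2<1$, and $O(\varepsilon R_\ell^{n/2})$ if $\ell\tau^2>1$. In all cases,*

$$J(\hat u)\le J^{\rm ol}+CN\varepsilon .\tag{3}$$

*Proof.* Put $d_n=\|\hat u_n-\bar u_n\|_2$. Lemmas 3.2 and 3.3 give

$$d_n\le\tau\Big(\sum_{k=1}^\ell d_{n-k}^2\Big)^{1/2}+C\varepsilon .$$

By the definition of $R_\ell$,

$$R_\ell^{-n/2}d_n\le\max_{j<n}R_\ell^{-j/2}d_j+C\varepsilon R_\ell^{-n/2}.$$

Iterating proves the bound for the controls.

Next, $\mu_n^S\varphi$ is the $\nu_n^S$-average of a translate of $\varphi$, and the translation is determined by $\hat u_{<n}$. Apply (1) conditionally to this translate. After convolution with the law of $\sigma W$, a function bounded by one is $\sigma^{-1}$-Lipschitz. We may therefore replace the translation by the one for $\bar u$, at a cost of $C\sum_{k=1}^\ell d_{n-k}$. Lemma 3.1 then gives (2).

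For (3) we adapt the classical argument in [6]. Let $m_n$ be the minimum of $J_n$ over sequences extending $\hat u_{<n}$. Replace the time-$n$ entry of the minimizer by $\hat u_n$ to obtain $\tilde U$. Then

$$J_n(\tilde U)\le m_n+C|e_n|,\qquad m_{n+1}\le J_{n+1}(\tilde U).$$

Averaging over the observations as well, we have $\mathbb EJ_{n+1}(\tilde U)=\mathbb EJ_n(\tilde U)$. Sum over $n$, using $m_0=J^{\rm ol}$ and $\mathbb Em_N=J(\hat u)$. ∎

**Remark.** The proof of Lemma 3.3 applies to the whole past of any functions $J_n$ satisfying (A1). It gives

$$|(\hat u-\bar u)_{\le n}|\le R_\infty^{1/2}\,|(\hat u-\bar u)_{<n}|+|e_n| .$$

Thus $R_\infty$ also limits the amplification of local errors for nonlinear plants with unbounded memory, provided the controls do not affect the observations.

### 3.3 A criterion for instability

Now let $z=(z^1,z^2)\in\mathbb R^2$, and fix all data except $\sigma$. Suppose that (A1)–(A3) hold for all small $\sigma\ge0$. Let $\delta_n$ be the first coordinate of $\hat u_n-\bar u_n$, and put

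$$D_n=(\delta_{n-1},\dots,\delta_{n-\ell}).$$

We measure $D_n$ in the maximum norm and impose three conditions.

- **(H1)** The likelihood depends only on $z^1$. Apart from terms independent of $(x,u)$, the variable $z^2$ enters $f$ only as $-c_0u^1\sin z^2$, with $c_0>0$. The plant reads only the first coordinate $u^1$ of the control, and $\bar u^1$ does not depend on $\sigma$. The third derivatives of $f,h$ in $(x,u)$ are bounded. The prior mean $\mathbb Ef(x,z_0,u)$ and $h$ are even in $(x,u)$.
- **(H2)** There is $b>0$ with the following property. If $\sigma=0$, $n>\ell$ and $|D_n|\le b$, then the exact plan vanishes after time $n$, we have $\Theta_n\in[-\frac32,\frac32]^m$, and
$$\Theta_n^1-\bar u_n^1=\theta(a\cdot D_n).$$
Here $a_1,\dots,a_q$ is a positive decreasing geometric sequence, and $a_k=0$ for $q<k\le\ell$. The function $\theta$ is continuous, odd, nondecreasing and linear near zero, with $\theta'(0)\sum_ka_k>1$.
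- **(H3)** There is $b_0<b$ such that $|\Theta_n^1-\bar u_n^1|\le b_0$ for all small $\sigma$, all $n>\ell$ and all past controls.

Define $r>1$ by $\theta'(0)\sum_ka_kr^{-k}=1$. Choose $b_1\in(0,b]$ so that $\theta(a\cdot D)$ is linear on $|D|\le b_1$.

**Lemma 3.5.** *Assume (H1). Consider a past for which the exact plan at $\sigma=0$ vanishes after time $n$ and has first entry in $[-\frac32,\frac32]^m$. For small $\sigma$, the exact plan and its derivative with respect to the past differ from their values at $\sigma=0$ by at most $C\sigma$.*

*Proof.* Evaluate the gradient of the problem with noise $\sigma$ at the plan for $\sigma=0$. Stages after $n+\ell$ contribute zero by evenness. The contributions of the other $\ell+1$ stages change by at most $C\sigma$. By strong convexity the plan moves by at most $C\sigma$, so it remains interior.

Its derivative is therefore $-H_{\rm ff}^{-1}H_{\rm fp}$, where $H$ is the Hessian of $J_n$ at the plan. This banded matrix changes by at most $C\sigma$ in each entry, and hence in operator norm. Also $H_{\rm ff}\succeq\lambda I$. ∎

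We next show that the algorithm's own sampling noise excites the instability. Local errors at different times are dependent, so we use a two-point change of measure, a standard device for statistical lower bounds [14].

**Lemma 3.6.** *Assume (H1)–(H3), and let $1<r_1<r$. There are $b_2\in(0,\frac12]$ and $n_0$, independent of $\sigma$, with the following property. For every small $\sigma>0$ and every $\pi\in(0,1]$, there are $p,\varepsilon_0>0$ such that*

$$\mathbb P\Big(E\cap\big\{|D_{i+T}|\ge\min(b_2,\varepsilon r_1^T)\big\}\Big)\ge p$$

*whenever $\varepsilon\le\varepsilon_0$, $i\ge n_0$, $1\le T\le1/\varepsilon$, $i+T\le N$, and $E$ is an event determined by $\hat u_{<i}$ with $\mathbb P(E)\ge\pi$.*

*Proof.* Take $b_2,T_0$ from Lemma A.1 in the Appendix, and put $n_0=T_0+2\ell+1$.

**Step 1: an expanding functional.** Let $\mathcal M$ be the companion matrix of the recursion $\delta_n=\theta'(0)\,a\cdot D_n$. Since $a_1>0$, the triangle inequality in its characteristic equation shows that the simple eigenvalue $r$ strictly dominates the others in modulus. Increasing $r_1$ if necessary, we may assume that the others have modulus below some $r_2<r_1$.

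Let $w$ be a left eigenvector for $r$, and let $P$ be the spectral projection for the other eigenvalues. The first basis vector $\mathbf e$ is cyclic for $\mathcal M$, so $w\cdot\mathbf e\ne0$. Choose a norm $\|\cdot\|_*$ on the range of $P$ in which $\mathcal M$ has norm at most $r_2$. Scale it so that

$$\mathcal V(D)=|w\cdot D|-\|PD\|_*$$

is positive at $\mathbf e$. Then $\mathcal V$ is Lipschitz, $\mathcal V(tD)=|t|\mathcal V(D)$, and

$$\mathcal V(\mathcal MD)\ge r_1\mathcal V(D)+c|D| .\tag{4}$$

**Step 2: two modified runs.** Let $t=M\varepsilon$, where the constant $M$ will be chosen before $\varepsilon_0$. Consider two runs that agree with the original one before time $i$. At time $i$, shift the $z^2$ coordinate of every predicted particle by $+t$ in one run and by $-t$ in the other.

In the corresponding exact problems, the shift adds $\mp c_0e^{-1/2}(\sin t)u_i^1$ to $J_i$, up to a constant. It leaves the later maps $\Theta_j$ unchanged. By Lemma 3.2, the local errors $e_j^\pm$ relative to these problems satisfy $\mathbb E|e_j^\pm|^2\le C\varepsilon^2$, with $C$ independent of $M$.

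The shift moves the exact plan by at most $Ct$. If $|D_i|\le b$ and $t$ is small, the plan stays interior by Lemma 3.5. Since $(H_{\rm ff}^{-1})_{11}\ge1/L$, we then have

$$\delta_i^+-\delta_i^-\ge ct-|e_i^+|-|e_i^-| .\tag{5}$$

**Step 3: the runs separate.** Put

$$Z=\sum_{j=0}^{T-1}r_1^{-j}\big(|e_{i+j}^+|+|e_{i+j}^-|\big).$$

Let $c_1>0$ be a small constant, independent of $M$. Call the pair of runs *good* if $Z\le c_1t$ and

$$|e_j^\pm|\le\tfrac13\min(b_2,b-b_0)\qquad\text{for } i-T_0-\ell\le j<i+T .$$

By the Markov and Chebyshev inequalities, this fails with probability at most $C/M+C\varepsilon$.

Suppose that the pair is good and that $\sigma,t$ are small. By (H3), both runs have $|\delta_j|\le b$ in this range. By (H2) and Lemma 3.5, both satisfy

$$|\delta_j-\theta(a\cdot D_j)|\le b_2\qquad\text{for } i-T_0\le j<i+T .$$

If neither run has $|D_{i+T}|\ge b_2$, Lemma A.1 keeps both in the region $|D_j|\le b_1$ for $i\le j\le i+T$. In that case let $\Delta_j=D_j^+-D_j^-$. For $i<j<i+T$, Lemma 3.5 gives

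$$|\Delta_{j+1}-\mathcal M\Delta_j|\le C\sigma|\Delta_j|+|e_j^+|+|e_j^-| .$$

For small $\sigma$, the last term of (4) absorbs $C\sigma|\Delta_j|$. Since $\Delta_{i+1}=(\delta_i^+-\delta_i^-)\mathbf e$, (5) yields

$$\mathcal V(\Delta_{i+T})\ge r_1^{T-1}(ct-CZ).$$

With $c_1$ small and $M$ large, this implies $|\Delta_{i+T}|\ge2\varepsilon r_1^T$.

Thus, in every good pair, at least one run has $|D_{i+T}|\ge\min(b_2,\varepsilon r_1^T)$. Let $E'$ be the event in the statement, and let $\mathbb P^\pm$ be the laws of the controls in the two runs. Choosing $M$ large and then $\varepsilon_0$ small gives

$$\mathbb P^+(E')+\mathbb P^-(E')\ge\pi/2 .$$

**Step 4: removing the shift.** The shifted variables affect neither the weights nor the resampling, and the next prediction discards them. They influence the controls only through the particles selected by SGD at time $i$. Given all other random inputs, this is a fixed set of at most $\min(S,K)=\varepsilon^{-2}$ independent Gaussian variables.

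The likelihood ratio for shifting these variables has second moment at most $e^{t^2/\varepsilon^2}=e^{M^2}$. By the Cauchy–Schwarz inequality, $\mathbb P^\pm(E')^2\le e^{M^2}\mathbb P(E')$. We may take $p=(\pi/4)^2e^{-M^2}$. ∎

## 4 Examples

Both examples use the same observations. Fix any $\kappa\in(0,1)$, and let $y_n\in\{-1,1\}$ have likelihood

$$g(y\mid z)=1+(1-\kappa)\,y\sin z^1$$

with respect to the uniform measure. Then (A3) holds. Put $y_0=0$ and

$$\zeta(s)=\frac{\sin s}{(1-\kappa)\,\mathbb E\sin^2z_0^1}.$$

Then $\mathbb E[\zeta(z_n^1)\mid y_n]=y_n$ and $\sup\zeta>2$.

We also fix a smooth even function $\psi$ with $\psi(0)=0$. We require that $\psi''$ be nonincreasing on $[0,\infty)$, that $\psi''=1$ near zero, and that $\psi'=1$ on $[2,\infty)$. In particular, $0\le\psi''\le1$ and $|\psi'|\le1$.

### 4.1 Example 1. A delay line with the largest possible growth

**Theorem 4.1.** *Let $0<\lambda<L$, $\kappa\in(0,1)$, $(\ell-1)\tau^2>1$ and $1<R<R_{\ell-1}$. There is a smooth time-homogeneous model of memory $\ell$, with a scalar control, that satisfies (A1)–(A3) and has $J(\bar u)=J^*$ for every $N$. For this model there are $c,N_0>0$ such that, for all $S,K\ge1$ and $N\ge N_0$,*

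$$d(\mu_N^S,\mu_N)^2\ge c\min\Big\{1,\frac{R^N}{\min(S,K)}\Big\}\tag{6}$$

*for every observation record, and*

$$J(\hat u)-J^*\ge c\sum_{n=N_0}^{N}\min\Big\{1,\frac{R^n}{\min(S,K)}\Big\}.\tag{7}$$

#### 4.1.1 Design of the example

The optimal control will be $y_n=\pm1$, whereas every plan sets its future controls to zero. The present time can therefore be recognized from the plan itself. At that position we insert a Hessian that is nearly extremal for Lemma 3.3. The position advances with each observation, so the amplification is repeated at every step.

Put $q=\ell-1$. Choose $\lambda<\lambda'<L'<L$, and let $\tau'$ be the corresponding value of $\tau$. Define $r>0$ and $a$ by

$$\tau'^2\sum_{k=1}^qr^{-2k}=1,\qquad a_k=\tau'r^{-k}\ \ (k\le q),\qquad a_\ell=0 .$$

We take $\lambda',L'$ close enough to $\lambda,L$ that $r^2>R$. The vector $a$ has Euclidean length one.

Set $c_\pm=(L'\pm\lambda')/2$, and let $\phi\in(0,\pi/2)$ satisfy $\tan\phi=\sqrt{L'/\lambda'}$. For small $\rho>0$, put $\psi_\rho=\rho^2\psi(\cdot/\rho)$ and

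$$\Psi(s,t)=c_-\big[\psi_\rho(s\sin\phi-t\cos\phi)-\psi_\rho(s\cos\phi+t\sin\phi)\big].$$

This function is even, with $\|\nabla^2\Psi\|\le c_-$, $|\nabla\Psi|\le2c_-\rho$ and $\Psi_{st}\le0$. Hence

$$\theta(s)=\arg\min_t\big\{\tfrac12c_+t^2+\Psi(s,t)\big\}$$

is smooth, odd, nondecreasing and bounded by $2\rho$. Near zero, its defining equation is

$$(c_++c_-\cos2\phi)\,t=c_-(\sin2\phi)\,s .$$

Since $\cos2\phi=-c_-/c_+$ and $\sin2\phi=\sqrt{L'\lambda'}/c_+$, we get $\theta(s)=\tau's$ there.

Let $\chi:\mathbb R^{\ell+1}\to[0,1]$ be smooth and even, equal to one on $|v|_\infty\le\frac14$, and supported in $|v|_\infty<\frac13$. Let $\mathcal L$ consist of the integer vectors $(w_0,\dots,w_\ell)$ with $w_0$ even and all other entries odd. Define

$$\Phi(v)=\sum_{w\in\mathcal L}\Phi_0(v-w),\qquad \Phi_0(v)=\chi(v)\,\Psi\Big(\sum_{k=1}^qa_kv_{k+1},\,v_1\Big).$$

Then $\Phi$ is even and $2$-periodic in every variable. Moreover $|\Phi|+|\nabla\Phi|\le C\rho$ and $\|\nabla^2\Phi\|\le c_-+C\rho$, with $C$ independent of $\rho$. The model is

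$$x_{n+1}=(u_n,x_n^1,\dots,x_n^{\ell-1})+\sigma W_n,$$

$$f(x,z,u)=\tfrac12c_+\big(u-\zeta(z^1)-\sin z^2\big)^2+\Phi(u,x),\qquad h(x)=1+\Phi(0,x).$$

We choose $\rho$ small first, and then $\sigma$.

#### 4.1.2 Proof of Theorem 4.1

**Step 1: convexity.** With $u_N=0$, and up to a constant,

$$J_n(U)=\frac{c_+}2\sum_{j\le n,\ j<N}(u_j-y_j)^2+\frac{c_+}2\sum_{n<j<N}u_j^2+\sum_{j=0}^N\mathbb E\,\Phi\big((u_j,\dots,u_{j-\ell})+(0,\xi_j)\big).$$

Take $\sigma=0$ and any real sequence $(u_j)$. Call $j$ *active* if $(u_j,\dots,u_{j-\ell})$ lies in the support of $\Phi$. Then $u_j$ is within $\frac13$ of an even integer, and its $\ell$ predecessors are within $\frac13$ of odd integers. Two active indices therefore differ by at least $\ell+1$, so their windows are disjoint.

The Hessian of the last sum is thus block diagonal, with norm at most $c_-+C\rho$. The noise changes it by at most $C_\rho\sigma$. This proves (A1) for small $\rho$ and $\sigma$. Since the sequence was arbitrary, it also proves strong convexity from every initial state. Assumption (A2) is immediate.

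**Step 2: the limit is optimal.** Each function $\mathbb E\Phi(\cdot+(0,\xi_j))$ is even and $2$-periodic, so its gradient vanishes at all integer points. Hence, for $n<N$, the global minimizer of $J_n$ is $(y_0,\dots,y_n,0,\dots,0)$. In particular $\bar u_n=y_n$.

Every admissible control satisfies $J(u)=\mathbb EJ_{N-1}(u)$. Therefore

$$\frac\lambda2\sum_{n<N}\mathbb E|u_n-y_n|^2\le J(u)-J(\bar u)\le\frac L2\sum_{n<N}\mathbb E|u_n-y_n|^2,\tag{8}$$

and $J(\bar u)=J^*$.

**Step 3: the criterion applies.** Condition (H1) is clear. Let $\sigma=0$, $n>\ell$ and $|D_n|\le b:=\frac14$. Consider the plan

$$\big(y_n+\theta(a\cdot D_n),\,0,\dots,0\big).$$

Among the indices $j\ge n$, only $n+1$ is active, and there $\chi=1$ and $\nabla\chi=0$. By the definition of $\theta$, the gradient with respect to the plan vanishes. This proves (H2), with the growth rate $r$ chosen above.

For every past and every plan, the derivative of $J_n$ in $u_n$ is $c_+(u_n-y_n)+O(\rho)$. This gives (H3) with $b_0=\frac18$.

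For $n_0<n\le N$, apply Lemma 3.6 to the sure event, with

$$r_1=\sqrt R,\qquad T=\min(n-n_0,\lfloor1/\varepsilon\rfloor),\qquad i=n-T .$$

Since $\varepsilon^2R^{\lfloor1/\varepsilon\rfloor}$ is bounded below, we obtain for $\varepsilon\le\varepsilon_0$

$$\mathbb E|D_n|^2\ge c\min(1,\varepsilon^2R^n).\tag{9}$$

**Step 4: small sample sizes.** Suppose that $\varepsilon>\varepsilon_0$. The set $\{\zeta(z^1)+\sin z^2\ge3\}$ has prior probability $p_0>0$. At any given time, all particles lie in it with probability at least $p_0^S$. By Jensen's inequality, all $K$ selected particles lie in it with probability at least $(\kappa^2p_0)^K$. Since $\min(S,K)<\varepsilon_0^{-2}$, one of these two bounds is at least a constant.

When all selected particles lie in this set, the first entry of each $G_k$ is at most $c_+(v-\frac52)$, where $v$ is the first entry of $V^k$. The first iteration moves $v$ to $2$, and it stays there. The control error is then at least one. Thus (9) holds for all $S,K$, and (8) gives (7).

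**Step 5: the state distribution.** For $1\le k\le\ell$, test against $\varphi=\sin(x^k-y_{N-k})$. Then $\mu_N\varphi=0$, while

$$\mu_N^S\varphi=\sin\delta_{N-k}\;\nu_N^S(\cos\xi^k)+\cos\delta_{N-k}\;\nu_N^S(\sin\xi^k).$$

We have $|\delta_{N-k}|\le3$, so $|\sin\delta_{N-k}|\ge c|\delta_{N-k}|$. Also $\nu_N(\sin\xi^k)=0$ and $\nu_N(\cos\xi^k)\ge e^{-\ell\sigma^2/2}$. Lemma 3.1 gives

$$\|\delta_{N-k}\|_2\le C\big(d(\mu_N^S,\mu_N)+S^{-1/2}\big).$$

Finally, $d(\mu_N^S,\mu_N)\ge S^{-1/2}$. Indeed, $\mu_N^S(\operatorname{sign}z^2)$ is a convex combination of at most $S$ independent symmetric signs, with weights independent of them. Now (9) gives (6). ∎

**Remark.** Theorems 3.4 and 4.1 show that the supremum of the exponential bases over our class is exactly $R_\infty$. They also locate the loss of time-uniform convergence, apart from the values $\tau^{-2}\le\ell\le\tau^{-2}+1$, which we do not settle. For $L/\lambda=2$, convergence is uniform whenever $\ell\le7$. It can require exponentially many samples whenever $\ell\ge10$, and the limiting base is $9/8$.

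**Remark.** The control problem itself is easy. By (8) and Lemma 3.1, applying the clipped particle mean of $\zeta(z^1)$ has excess cost at most $CN/S$. With the same particles, PF-SGD satisfies $\liminf_{N\to\infty}(J(\hat u)-J^*)/N\ge c$ for every $S$ and $K$.

### 4.2 Example 2. Loss of almost all the value of the data

The loss per step in Example 1 is a small constant. By (3), the largest possible loss is essentially the whole value of the data. We now show that this bound can be approached.

**Theorem 4.2.** *Let $\alpha,\kappa\in(0,1)$. There is a smooth time-homogeneous model with $\ell=1$, three state variables and two controls that has the following properties.*

1. *The running cost is jointly convex in $x$ and the control, and (A1)–(A3) hold with $\lambda,L$ depending on $\alpha$.*
2. *For every $N$, we have $J(\bar u)=J^*$ and $J^{\rm ol}-J^*\ge(N-1)/7$.*
3. *There is $C$ such that, whenever $\min(S,K)\ge C$ and $N\ge C\log\min(S,K)$,*
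$$J^{\rm ol}-J(\hat u)\le\alpha\,(J^{\rm ol}-J^*).$$

#### 4.2.1 Design of the example

Put $\eta=\alpha/100$ and $\lambda=\eta^2/100$. Choose smooth convex nondecreasing functions $\Gamma_1,\Gamma_2$ with

$$\Gamma_1=0\text{ on }(-\infty,\eta^2/4],\qquad \Gamma_1'=1\text{ on }[\eta^2/2,\infty),$$

$$\Gamma_2=0\text{ on }(-\infty,1+\eta^2],\qquad \Gamma_2'=1/\eta\text{ on }[1+2\eta^2,\infty).$$

Write the control as $(u,v)$. Let $x_{n+1}=u_n+\sigma W_n$, $h=1$, and

$$f=\tfrac12\big(v-\zeta(z^1)\big)^2+\tfrac\lambda2\big(u-\sin z^2\big)^2+\Gamma_1\big(v^2+\lambda\psi(u-4x)\big)+\Gamma_2\big(\sqrt{x^2+v^2}\big).$$

Property 1 follows from the composition rule for convex functions. The $\Gamma_1$ term amplifies errors in $u$ whenever $v$ reacts to the data. The $\Gamma_2$ term makes such reactions expensive once $|x|$ is near one. A plan contains no future reactions, so it does not account for this expense.

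#### 4.2.2 Proof of Theorem 4.2

**Step 1: the limit.** Each $J_n$ is strictly convex and is unchanged when all $u_j$ change sign. Its minimizer therefore has $u\equiv0$. The problem then separates, and the optimal $v_j$ for $j\le n$ depends only on $y_j$. Hence the limit control has $u\equiv0$ and minimizes $J_{N-1}$, so it is optimal. This also completes the verification of (H1).

By evenness, the best deterministic control is zero. Compared with it, the choice $(u_j,v_j)=(0,y_j/3)$ saves at least

$$\tfrac12-\tfrac29-\tfrac19-C\sigma\ge\tfrac17$$

at each stage $j\ge1$. This proves property 2.

**Step 2: the exact plan.** Let $\sigma=0$, $n\ge1$ and $x=u_{n-1}\in[-2,2]$. The minimizer of the conditional cost of stage $n$ satisfies

$$u+\Gamma_1'\,\psi'(u-4x)=0,\qquad v\Big(1+2\Gamma_1'+\frac{\Gamma_2'}{\sqrt{x^2+v^2}}\Big)=y_n .\tag{10}$$

Thus $|u|,|v|\le1$. Following this action by zeros gives every later stage its least possible expected cost, so this is the exact plan. Lemma 3.5 therefore applies to every past. It gives (H3) with $b_0=1+\eta^2/8$ and $b=1+\eta^2/4$.

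If $|x|\le b$, then $|v|>\eta$. Otherwise $\Gamma_2'=0$, and (10) would give $|v|\ge\frac13$. Hence $\Gamma_1'=1$ and $u=\theta(x)$, where

$$\theta(x)=\psi'\big(4x-\theta(x)\big).$$

This function is odd and nondecreasing, and it equals $2x$ near zero. So (H2) holds with $a=1$ and $r=2$. Concavity of $\psi'$ on $[0,\infty)$ gives $\psi'(t)\ge\min(t/2,1)$ there, and thus

$$|\theta(x)|\ge\min\big(\tfrac43|x|,1\big).\tag{11}$$

We also have

$$|x|\ge1-\eta^2\quad\Longrightarrow\quad|v|\le3\eta .\tag{12}$$

Indeed, $|v|>3\eta$ would force $\Gamma_2'=1/\eta$, and (10) would then give $|v|\le\sqrt5\,\eta$.

**Step 3: the algorithm reaches $|u|\approx1$.** Take $b_2$ from Lemma 3.6, with $r_1=\frac32$. Fix $\sigma$ small in terms of $b_2$ and $\eta$. By (11), (H3) and Lemmas 3.2 and 3.5, outside an event of probability at most $C\varepsilon^2$,

$$|\hat u_{n-1}|\ge b_2\quad\Longrightarrow\quad|\hat u_n|\ge\min\big(\tfrac54|\hat u_{n-1}|,\,1-\eta^2\big)\tag{13}$$

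for any given $n\ge n_0$.

Let $\pi_n=\mathbb P(|\hat u_{n-1}|<b_2)$ and $T=\lceil\log(1/\varepsilon)/\log r_1\rceil$. Apply Lemma 3.6 with $\pi=\eta$ to the event defining $\pi_n$, and apply (13) on its complement. For $n_0\le n\le N-T$,

$$\pi_{n+T}\le\pi_n-p\,\mathbf 1_{\{\pi_n\ge\eta\}}+CT\varepsilon^2 .$$

For small $\varepsilon$, the last term is at most $\min(p/2,\eta)$. Along each progression of step $T$, the sequence then falls by at least $p/2$ per term until it is below $\eta$, and afterwards stays below $2\eta$. A bounded number of further uses of (13) gives

$$\mathbb P\big(|\hat u_{n-1}|<1-\eta^2\big)\le3\eta\qquad\text{for } C\log(1/\varepsilon)\le n<N .$$

**Step 4: the cost.** For these $n$, (12) and Lemmas 3.2 and 3.5 give

$$\mathbb E|\hat v_n|\le9\eta+C\sigma+C\varepsilon .$$

The last two terms of $f$ are nonnegative, and their mean under the zero control is at most $C\sigma$. Hence the conditional saving at stage $n$, relative to the zero control, is at most

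$$\tfrac12y_n^2-\tfrac12(\hat v_n-y_n)^2+C\sigma\le|\hat v_n|+C\sigma .$$

For small $\sigma$ and $\varepsilon$, summing yields

$$J^{\rm ol}-J(\hat u)\le10\eta N+C\log(1/\varepsilon).$$

Under the conditions of property 3, with $C$ large, the right side is at most $11\eta N$, and $J^{\rm ol}-J^*\ge N/8$. Since $88\eta<\alpha$, the proof is complete. ∎

## Appendix

The following deterministic lemma says that, after an initial transient, an approximate orbit that leaves the linear region cannot return close to zero.

**Lemma A.1.** *Let $\theta,a,b,b_1$ be as in Section 3.3. There are $b_2\in(0,\frac12]$ and $T_0$ with the following property. Suppose that a sequence $(\delta_j)_{i-\ell\le j<n}$ is bounded by $b$ and satisfies*

$$|\delta_j-\theta(a\cdot D_j)|\le b_2\quad(i\le j<n),\qquad |D_n|\le b_2 .$$

*Then $|D_j|\le b_1$ for $i+T_0\le j\le n$.*

*Proof.* Put $\bar a=\sum_ka_k$. Then $\theta(\bar at)>t$ for $0<t\le b_1$. Call $q$ consecutive terms a *trapped block* if all exceed $b_1/2$ or all are below $-b_1/2$. For small $b_2$, monotonicity of $\theta$ shows that a trapped block ending at an index $j\ge i-1$ propagates to the end of the sequence. The condition on $D_n$ therefore excludes such blocks.

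Suppose that the lemma fails. Take counterexamples with $b_2\to0$ and $T_0\to\infty$, continue each by zeros, and shift the offending index to zero. A subsequence converges coordinatewise to a nonzero two-sided solution of $\delta_j=\theta(a\cdot D_j)$. This solution is bounded by $b$ and has no trapped block.

The set of all two-sided solutions bounded by $b$ and without a trapped block is compact. It is invariant under shifts and under a change of sign. Write $s_j=a\cdot D_j$, and choose a member that maximizes $s_0$. Then $s_0>0$ and $|s_j|\le s_0$ for all $j$. Consequently $|\delta_j|\le\delta_0=\theta(s_0)$.

Let $\varrho\in(0,1)$ be the ratio of the geometric sequence $a$, chosen arbitrarily if $q=1$. Since $a_1-\varrho a_q=(1-\varrho)\bar a$,

$$s_0\ge s_1=\varrho s_0+a_1\delta_0-\varrho a_q\delta_{-q}\ge\varrho s_0+(1-\varrho)\bar a\,\delta_0 .$$

Hence $s_0\ge\bar a\delta_0$. On the other hand, $s_0=\sum_{k=1}^qa_k\delta_{-k}\le\bar a\delta_0$. Equality forces

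$$\delta_{-1}=\dots=\delta_{-q}=\delta_0=\theta(\bar a\delta_0)>0 .$$

It follows that $\delta_0>b_1$, so these terms form a trapped block. This is a contradiction. ∎
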